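# Propensity Score Estimation under Length-biased Sampling: An Elementary Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Summary

Prevalent cohorts over-represent long survivors, and this distorts the fitted propensity score. Ertefaie, Asgharian and Stephens remove the distortion by a logistic regression whose weights come from a Kaplan–Meier estimator. Their proof of consistency and asymptotic normality imports the large sample theory of these weights and assumes integrability conditions in the right tail. We give a self-contained proof from the law of large numbers, the central limit theorem for independent vectors and Doob's inequality. The Kaplan–Meier error is a convex combination of centred sample means, which yields a mean square bound at each time point. Stationary incidence makes the bound integrable against the weights, so dominated convergence replaces the analysis of the tail. Three of the six original conditions, and part of a fourth, are not needed.

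*Some key words:* Kaplan–Meier estimator; Length-biased sampling; Propensity score.

## 1. Introduction

A prevalent cohort enrols people who already have the disease under study and follows them until failure or censoring. If onsets occur at a constant rate, the chance of enrolment is proportional to the duration of the disease, and the sample is called length-biased.

The propensity score of Rosenbaum & Rubin (1983) is the conditional probability of treatment given the covariates. When treatment affects survival, the score among prevalent cases differs from the score in the population. Cheng & Wang (2012) correct for this through a hazard model. Ertefaie, Asgharian & Stephens (2013), hereafter EAS, instead weight each uncensored subject by $1/\hat w$, where $\hat w$ is the integrated Kaplan–Meier estimator of the censoring survival function. Their Theorem 1 states that the resulting estimator is consistent and asymptotically normal.

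The difficulty in that theorem is that $\hat w$ involves the Kaplan–Meier estimator up to and beyond the last time at which anyone is at risk. EAS handle it by citation. They take strong consistency of $\hat w$ from Pepe & Fleming (1991), and a martingale integral representation of $\hat w-w$ from Shen et al. (2009) and Qin & Shen (2010). Such results belong to the counting process theory of the estimator on its whole support (Gill, 1983). A complete proof along this route must also control the remainder from expanding $1/\hat w$, summed over subjects.

Our aim is a proof that needs none of these steps. It rests on two facts. If $S$ is the survival function of the residual lifetime, the Kaplan–Meier error at time $v$ has root mean square at most $6\{nS(v)\}^{-1/2}$. Under length-biased sampling, the expected weight that this error receives in the estimating equation is, for large $v$, at most a multiple of the density $-S'(v)$. Since $\int -S'S^{-1/2}\,dv=2$, it is enough to study the Kaplan–Meier estimator at one fixed time. We use no uniform consistency of that estimator, no stochastic calculus and no functional limit theorem.

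The ingredients have a history. Identity (A2) below rearranges the Duhamel equation (Gill & Johansen, 1990) and is the Kaplan–Meier case of the identity of van der Laan (1995). Gill (1994) and Bitouzé et al. (1999) combine that identity with empirical process theory, the latter to obtain an exponential inequality. Here it is derived from a one-line recursion and combined with Doob's inequality. Related inverse-weighted forms of the estimator are discussed by Satten & Datta (2001) and Strawderman & Baer (2023). The partition argument in Lemma 1 is the classical one of Helly and Bray. The use of concavity to obtain consistency and normality together follows Hjort & Pollard (1993). What this note adds is the conditional bound in Lemma 1(a) and its pairing with the length-biased design.

## 2. Length-biased sampling

This section fixes the model, which is that of EAS, and records the two consequences of it that the proof uses.

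### 2.1. Notations

Let $T^{pop}$, $D^{pop}\in\{0,1\}$ and $X^{pop}\in\mathbb R^p$ denote duration, treatment and covariates in the population. The duration is absolutely continuous with mean $0<\mu<\infty$. For a sampled subject these variables are $T$, $D$ and $X$. We have $T=A+R$, where $A$ runs from onset to recruitment and $R$ from recruitment to failure. With $C$ the time from recruitment to censoring, put
$$V=R\wedge C,\qquad Y=A+V,\qquad \delta=1(R\le C).$$
The data are $n$ independent copies $O_i$ of $(Y,A,\delta,D,X)$, and $\mathbb P_n$ denotes the average over subjects. The assumptions are as follows.

* *A1.* The time of onset is independent of $(T^{pop},D^{pop},X^{pop})$.
* *A2.* Onsets occur at a constant rate.
* *A3.* Given $(D,X)$, the variables $C$ and $(A,R)$ are independent.
* *A4.* The variables $C$ and $(D,X)$ are independent.

A person whose onset was $a$ time units before recruitment is eligible exactly when $a<T^{pop}$. Thus A1 and A2 give the usual sampling law
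$$E\,g(A,T,D,X)=\frac1\mu\,E\int_0^{T^{pop}}g(a,T^{pop},D^{pop},X^{pop})\,da. \tag{1}$$
By A3 and A4, $C$ is independent of $(A,R,D,X)$.

Write $S(t)=P(R>t)$ and $G(t)=P(C>t)$, which are $S_R$ and $S_C$ in EAS, and let $w(y)=\int_0^yG(v)\,dv$. Put $\tau=\sup\{t:S(t)>0\}$ and $s=\sup\{t:G(t)>0\}$. Either may be infinite, and $G$ may have jumps. We assume $P(\delta=1)>0$, so that $s>0$ and $w(y)>0$ for $y>0$.

The first consequence of (1) is that $R$ has density
$$f_R(v)=P(T^{pop}>v)/\mu. \tag{2}$$
In particular, $S$ is continuous and $Y\le T\le\tau$ almost surely. For the second, note that $Y=T$ when $\delta=1$, and that $\int_0^tP(C\ge t-a)\,da=w(t)$. Hence, for $g$ bounded or nonnegative,
$$E\left\{\frac{\delta\,g(Y,D,X)}{w(Y)}\right\}=\frac1\mu\,E\,g(T^{pop},D^{pop},X^{pop}). \tag{3}$$

## 3. Propensity score estimation under length-biased sampling

Suppose that $P(D^{pop}=1\mid X^{pop}=x)=\pi(x,\alpha_0)$, where $\pi(x,\alpha)=e^{\alpha^\top x}/(1+e^{\alpha^\top x})$. At each distinct observed censoring time $c$, let $h(c)$ be the proportion censored at $c$ among the subjects with $V_i\ge c$. The Kaplan–Meier estimator of $G$ and its integral are
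$$\hat G(v)=\prod_{c\le v}\{1-h(c)\},\qquad \hat w(y)=\int_0^y\hat G(v)\,dv.$$
Other conventions for $\hat G$ beyond the largest $V_i$ are covered at the end of the Appendix. The estimator $\hat\alpha$ of EAS solves
$$U_n(\alpha)=\mathbb P_n\left[\frac{\delta X\{D-\pi(X,\alpha)\}}{\hat w(Y)}\right]=0. \tag{4}$$

To describe its limit, let $\xi=X\{D-\pi(X,\alpha_0)\}$ and $d\Lambda_C(t)=-dG(t)/G(t-)$, with $G(0-)=1$. Define
$$M_C(t)=(1-\delta)1(V\le t)-\int_{[0,t]}1(V\ge r)\,d\Lambda_C(r),$$
$$\kappa_1(t)=E\left\{\frac{\delta\,\xi\,1(Y>t)}{w(Y)^2}\int_t^YG(v)\,dv\right\},\qquad
\psi=\frac{\delta\,\xi}{w(Y)}+\int_{[0,s)}\frac{\kappa_1(t)\,dM_C(t)}{G(t)S(t)}.$$
Integrals against $M_C$ are ordinary Stieltjes integrals, and they stop at $V$. The two matrices of EAS are
$$\Sigma=E(\psi\psi^\top),\qquad \Lambda=E\left[\frac{\delta\,XX^\top\pi(X,\alpha_0)\{1-\pi(X,\alpha_0)\}}{w(Y)}\right].$$

The conditions in the next statement are listed in the Appendix. They are a subset of those of EAS.

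**Theorem 1.** *Assume A1–A4 and conditions C.1, C.2′ and C.4. Then $\Lambda$ is positive definite, $\Sigma$ is finite, and with probability tending to one (4) has a unique solution $\hat\alpha$. This solution satisfies $\hat\alpha\to\alpha_0$ in probability, and*
$$\sqrt n(\hat\alpha-\alpha_0)=\Lambda^{-1}\sqrt n\,\mathbb P_n\psi+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\eta),\qquad \eta=\Lambda^{-1}\Sigma\Lambda^{-1}.$$

The proof occupies the Appendix.

The preprint of EAS displays $\eta$ as $\Lambda^\top\Sigma^{-1}\Lambda$, the inverse of the matrix above. This is a misprint. Replacing $X$ by $2X$ halves $\hat\alpha$, and so divides its limiting variance by four. It multiplies both $\Lambda$ and $\Sigma$ by four, and so would multiply the displayed expression by four.

## 4. An example

The conditions that have been dropped exclude quite ordinary models. Let $T^{pop}$ have density $te^{-t}$, let $C$ be standard exponential, and let $X$ satisfy C.1. Then $w(y)=1-e^{-y}$ and $E\{1/w(T^{pop})\}<\infty$, so C.4 holds by (3) and Theorem 1 applies. However, $S(t)=(1+t/2)e^{-t}$, and
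$$\int_0^s\frac{\{\int_t^sG(v)\,dv\}^2}{G(t)^2S(t)}\,|dG(t)|=\int_0^\infty\frac{dt}{1+t/2}=\infty.$$
Thus condition C.3 of EAS fails.

## Appendix

We use the following conditions, numbered as in EAS.

* **C.1.** $X$ is bounded, and no $u\ne0$ satisfies $u^\top X=0$ almost surely.
* **C.2′.** $P(\delta=1)>0$.
* **C.4.** The second moment matrix of $\delta\xi/w(Y)$ is finite.

We do not use the other half of their C.2, namely $\tau\ge s$, their tail conditions C.3 and C.6, or their nonsingularity condition C.5.

Write $\|\cdot\|_2$ for the $L^2$ norm. Doob's inequality states that a right-continuous square-integrable martingale $Z$ satisfies
$$E\sup_{r\le x\le t}\{Z(x)-Z(r)\}^2\le4\,E\{Z(t)^2-Z(r)^2\}.$$

For $0\le v<\tau$, put $\Delta(v)=\sqrt n\{\hat G(v)-G(v)\}$ and
$$\phi_v=-G(v)\int_{[0,v]}\frac{dM_C}{GS}\quad(v<s),\qquad \phi_v=0\quad(v\ge s).$$

**Lemma 1.** *Fix $0\le v<\tau$.*

*(a) For all $n$ and $i\le n$, $E\{\Delta(v)^2\mid O_i\}\le36/S(v)$.*

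*(b) We have $E\phi_v=0$, $E\phi_v^2\le4/S(v)$ and $\Delta(v)=\sqrt n\,\mathbb P_n\phi_v+o_p(1)$.*

**Proof.** For $0\le t\le v$, define
$$k(t)=\frac{(1-\delta)1(V\le t)}{S(V)},\qquad m(t)=\frac{1(R>t\wedge C)}{S(t\wedge C)},$$
and let $\bar k$ and $\bar m$ be their sample means. Both processes take values in $[0,1/S(v)]$. Separating the cases $C<t$ and $C\ge t$, with $k(0-)=0$, gives
$$m(t)=k(t-)+1(V\ge t)/S(t)\qquad(t\ne R). \tag{A1}$$

*An exact identity.* Almost surely no $R_i$ equals any $C_j$. At an observed censoring time $c\le v$, (A1) therefore gives $\bar k(c)-\bar k(c-)=h(c)\{\bar m(c)-\bar k(c-)\}$. So the step function $H=\hat G+\bar k$ obeys
$$H(c)=\{1-h(c)\}H(c-)+h(c)\,\bar m(c),\qquad H(0-)=1=\bar m(0).$$
Iterating shows that $H(v)=\int\bar m\,d\hat q$, where $\hat q$ is the probability measure on $[0,v]$ with $\hat q[0,t]=\prod_{t<c\le v}\{1-h(c)\}$. Conditioning on $C$ gives $Ek(v)=1-G(v)$. Hence
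$$\Delta(v)=\int Z\,d\hat q-W,\qquad Z(t)=\sqrt n\{\bar m(t)-1\},\quad W=\sqrt n\{\bar k(v)-Ek(v)\}. \tag{A2}$$

We have $EW^2\le Ek(v)^2\le1/S(v)$. The process $1(R>t)/S(t)$ is a martingale with mean one, because $P(R>t\mid R>r)=S(t)/S(r)$ for $r\le t$. Stopping it at the independent time $C$ gives $m$, and $Em(t)^2=E\{1/S(t\wedge C)\}$. Thus $Z$ is a martingale with $Z(0)=0$, and Doob's inequality yields
$$E\sup_{r\le x\le t}\{Z(x)-Z(r)\}^2\le4\left\{\frac1{S(t)}-\frac1{S(r)}\right\}\qquad(0\le r\le t\le v). \tag{A3}$$

*Part (a).* By (A2), $|\Delta(v)|\le\sup_{t\le v}|Z(t)|+|W|$. Delete the centred summands of subject $i$ from $Z$ and $W$. This changes the right side by at most $2/\{\sqrt nS(v)\}$. It leaves a variable $B_i$ that is independent of $O_i$, and the bounds above give $\|B_i\|_2\le3S(v)^{-1/2}$. Since also $|\Delta(v)|\le\sqrt n$,
$$|\Delta(v)|\le B_i+\min\left\{\sqrt n,\frac2{\sqrt nS(v)}\right\}\le B_i+\sqrt2\,S(v)^{-1/2}.$$
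This proves (a), because $3+\sqrt2<6$.

*Part (b).* Let $q$ be the probability measure on $[0,v]$ with $q[0,t]=G(v)/G(t)$, where $0/0=1$. For each $t\le v$, $\hat q[0,t]\to q[0,t]$ in probability. If $G(t)>0$, this follows from (a), since $\hat q[0,t]\,\hat G(t)=\hat G(v)$. If $G(t)=0$, nobody is censored after $t$ and both sides equal one.

Given $\epsilon>0$, split $(0,v]$ into finitely many intervals $I_j=(t_{j-1},t_j]$ on each of which $1/S$ increases by at most $\epsilon^2$. Let $\omega_j=\sup_{t\in I_j}|Z(t)-Z(t_{j-1})|$. By (A3), $E\omega_j\le2\epsilon$ and $Z(t_{j-1})=O_p(1)$. Therefore
$$\begin{aligned}\left|\int Z\,d(\hat q-q)\right|&\le\sum_j|Z(t_{j-1})|\,|\hat q(I_j)-q(I_j)|+\sum_j\omega_j\{\hat q(I_j)+q(I_j)\}\\&=2\sum_j\omega_j\,q(I_j)+o_p(1).\end{aligned}$$
The leading term has mean at most $4\epsilon$. As $\epsilon$ is arbitrary, we may replace $\hat q$ by $q$ in (A2):
$$\Delta(v)=\sqrt n\,\mathbb P_n\zeta+o_p(1),\qquad \zeta=\int(m-1)\,dq-\{k(v)-Ek(v)\}.$$
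The variable $\zeta$ has mean zero, and each of its two terms has $L^2$ norm at most $S(v)^{-1/2}$.

It remains to check that $\zeta=\int m\,dq-k(v)-G(v)$ equals $\phi_v$. If $v\ge s$, then $q$ is the point mass at $s$, $m(s)=k(v)$ and $G(v)=0$, so $\zeta=0$. If $v<s$, then $q/G(v)$ is a unit mass at zero plus the measure $d(1/G)=d\Lambda_C/G$. Almost surely $R$ is not an atom of this measure. So (A1) and the product rule give, with integrals over $[0,v]$,
$$\frac{\int m\,dq}{G(v)}=1+\int k(t-)\,d(1/G)+\int\frac{1(V\ge t)\,d\Lambda_C}{GS},\qquad
\frac{k(v)}{G(v)}=\int k(t-)\,d(1/G)+\int\frac{dk}{G}.$$
Since $dM_C=S\,dk-1(V\ge t)\,d\Lambda_C$, subtraction gives $\zeta=\phi_v$. ∎

**Proof of Theorem 1.** Below, $K$ denotes constants that depend on neither $n$ nor $v$.

*Step 1: an integrable bound.* Fix $0<y_0<s\wedge\tau$. By Lemma 1(a), the event $\Omega_n=\{\hat G(y_0)\ge G(y_0)/2\}$ has probability tending to one. On $\Omega_n$, both $w(y)$ and $\hat w(y)$ are at least $G(y_0)(y\wedge y_0)/2$ for all $y$. Using (3), put
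$$\beta(v)=E\left\{\frac{\delta\,1(Y>v)}{w(Y)(Y\wedge y_0)}\right\}=\frac1\mu\,E\left\{\frac{1(T^{pop}>v)}{T^{pop}\wedge y_0}\right\}.$$
Then $\int_0^{y_0}\beta(v)\,dv=1/\mu$, and (2) shows that $\beta(v)=f_R(v)/y_0$ for $v\ge y_0$. Hence
$$\int_0^\tau\frac{\beta(v)}{S(v)^{1/2}}\,dv\le\frac1{\mu S(y_0)^{1/2}}+\frac2{y_0}<\infty. \tag{A4}$$
In the next display, bound $\hat w$ from below and then condition the $i$th summand on $O_i$. Lemma 1(a) gives
$$E\left[1_{\Omega_n}|\Delta(v)|\ \mathbb P_n\left\{\frac{\delta\,1(Y>v)}{w(Y)\hat w(Y)}\right\}\right]\le\frac{K\beta(v)}{S(v)^{1/2}}. \tag{A5}$$

The error in the weights is exactly
$$\sqrt n\left\{\frac1{\hat w(Y)}-\frac1{w(Y)}\right\}=-\int_0^\tau\frac{1(Y>v)}{w(Y)\hat w(Y)}\,\Delta(v)\,dv. \tag{A6}$$
By (A4)–(A6), $\mathbb P_n\{\delta\,|1/\hat w(Y)-1/w(Y)|\}=O_p(n^{-1/2})$. Since $E\{\delta/w(Y)\}=1/\mu$, the law of large numbers now gives, for every bounded $g=g(Y,D,X)$,
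$$\mathbb P_n\{\delta g/\hat w(Y)\}\to E\{\delta g/w(Y)\}\quad\text{in probability.} \tag{A7}$$

*Step 2: the estimating function at $\alpha_0$.* By (A6),
$$\sqrt n\,U_n(\alpha_0)=\sqrt n\,\mathbb P_n\left\{\frac{\delta\xi}{w(Y)}\right\}-\int_0^\tau\hat b(v)\Delta(v)\,dv,\qquad \hat b(v)=\mathbb P_n\left\{\frac{\delta\,\xi\,1(Y>v)}{w(Y)\hat w(Y)}\right\}.$$
Let $b(v)=E\{\delta\xi1(Y>v)/w(Y)^2\}$, so that $|b|\le K\beta$, and put
$$e_n(v)=1_{\Omega_n}\left|\hat b(v)\Delta(v)-b(v)\sqrt n\,\mathbb P_n\phi_v\right|.$$
Fix $0<v<\tau$. By (A7), $\hat b(v)\to b(v)$ in probability, and on $\Omega_n$ we have $|\hat b(v)|\le K/(v\wedge y_0)^2$. Lemma 1 then shows that $e_n(v)$ tends to zero in probability and is bounded in $L^2$. Hence $Ee_n(v)\to0$.

By (A5) and Lemma 1(b), $Ee_n(v)\le K\beta(v)S(v)^{-1/2}$ for all $n$. So (A4) and dominated convergence give $E\int_0^\tau e_n(v)\,dv\to0$. Thus
$$\sqrt n\,U_n(\alpha_0)=\sqrt n\,\mathbb P_n\left\{\frac{\delta\xi}{w(Y)}-\int_0^\tau b(v)\phi_v\,dv\right\}+o_p(1). \tag{A8}$$

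The expression in braces is $\psi$, by Fubini's theorem and the relation $\kappa_1(t)=\int_t^\tau b(v)G(v)\,dv$. The interchange is valid because $b$ is integrable and $GS$ is almost surely bounded away from zero on $[0,V]\cap[0,s)$.

The first term in braces has mean zero by (3) and the logistic model, and it is square integrable by C.4. The second has mean zero and $L^2$ norm at most $2\int_0^\tau|b|S^{-1/2}\,dv<\infty$, by Lemma 1(b), Minkowski's inequality and (A4). So $\Sigma$ is finite, and the central limit theorem gives $\sqrt n\,U_n(\alpha_0)\to\mathcal N(0,\Sigma)$ in distribution.

*Step 3: the root.* The function $U_n$ is the gradient of
$$\ell_n(\alpha)=\mathbb P_n\left[\delta\{D\alpha^\top X-\log(1+e^{\alpha^\top X})\}/\hat w(Y)\right],$$
whose negative Hessian is
$$\Lambda_n(\alpha)=\mathbb P_n\left[\delta XX^\top\pi(X,\alpha)\{1-\pi(X,\alpha)\}/\hat w(Y)\right].$$
By (A7), $\Lambda_n(\alpha_0)\to\Lambda$ in probability. By (1), (3) and C.1, $\Lambda$ is positive definite. The null space of $\Lambda_n(\alpha)$ does not depend on $\alpha$. So, with probability tending to one, $\ell_n$ is strictly concave and (4) has at most one root.

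Since $X$ is bounded, $\Lambda_n$ is Lipschitz in $\alpha$ with constant $K\,\mathbb P_n\{\delta/\hat w(Y)\}=O_p(1)$. Hence, for each fixed $r$ and uniformly in $|u|\le r$,
$$\sqrt n\,U_n(\alpha_0+u/\sqrt n)=\sqrt n\,U_n(\alpha_0)-\Lambda u+o_p(1). \tag{A9}$$
Let $\epsilon>0$. As $\sqrt n\,U_n(\alpha_0)=O_p(1)$, we can choose $r$ so that, for all large $n$ and with probability at least $1-\epsilon$, the inner product of (A9) with $u$ is negative on the whole sphere $|u|=r$. The maximum of $\ell_n(\alpha_0+u/\sqrt n)$ over $|u|\le r$ is then attained in the interior, and so gives a root of (4).

Thus $\hat\alpha$ exists and is unique with probability tending to one, and $\sqrt n(\hat\alpha-\alpha_0)=O_p(1)$. In particular, $\hat\alpha$ is consistent. Taking $u=\sqrt n(\hat\alpha-\alpha_0)$ in (A9) and using (A8) gives
$$\sqrt n(\hat\alpha-\alpha_0)=\Lambda^{-1}\sqrt n\,\mathbb P_n\psi+o_p(1),$$
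and the normal limit follows from Step 2. ∎

**Remark.** The Kaplan–Meier estimator is sometimes set to zero after the last observation. More generally, let $\tilde G$ be nonincreasing, with $0\le\tilde G\le\hat G$ and $\tilde G=\hat G$ before $\max_jV_j$. Then
$$\sqrt n\,|\tilde G(v)-G(v)|\le|\Delta(v)|+\sqrt n\,G(v)\,1(V_j\le v\text{ for all }j\ne i).$$
The last term is independent of $O_i$. Its second moment is $nG(v)^2\{1-G(v)S(v)\}^{n-1}\le1/S(v)$, because $nx(1-x)^{n-1}\le1$ on $[0,1]$. Since $4+\sqrt2<6$, Lemma 1(a) holds for $\tilde G$.

Lemma 1(b) holds as well. If $G(v)>0$, then $\tilde G(v)=\hat G(v)$ with probability tending to one. If $G(v)=0$, then $0\le\sqrt n\,\tilde G(v)\le\Delta(v)=o_p(1)$. The proof of Theorem 1 uses only Lemma 1 and the fact that $\hat G$ is nonnegative and nonincreasing, so it applies unchanged to $\tilde G$.
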